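# Hearing the Limit of Large Graphs in the Graph Neural Tangent Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

When graphs converge to a graphon, the eigenvalues of their graph neural tangent kernels (GNTKs) converge, so the learning speeds of a graph neural network (GNN) can be estimated on a smaller graph. We ask the converse: if learning speeds converge, must the graphs converge? We maximize each GNTK eigenvalue over bounded input signals and determine what the resulting spectrum records. At every density, its convergence is equivalent to action convergence. This means graphon convergence for dense graphs and local-global convergence for graphs of bounded degree. The spectrum of one fixed kernel, an average of two-layer GNTKs, is already enough. On dense graphs, the second eigenvalue alone, as a function of the network, determines the graphon. The first eigenvalue, which sets the largest safe learning rate, determines exactly the law of the rescaled connected component of a random node. Finally, one layer does not suffice, networks of bounded size do not suffice, and on sparse graphs no finite number of eigenvalues suffices.

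## 1. Introduction

Graphs arising in recommendation, biology and social systems are often too large for repeated training runs. A common remedy is to study a GNN on a smaller graph and carry the conclusions over. This requires a notion of similarity under which graphs of different sizes train alike.

The neural tangent kernel governs gradient descent on the linearization of a network, and its eigenvalues are the rates at which the components of the error decay (Jacot et al., 2018). Krishnagopal and Ruiz (2023) introduced its graphon version, the WNTK. They showed that convergence of graphs and signals carries over to the GNTK and its spectrum. They also observed the leading eigenvalue stabilizing on sparse citation networks, which graphons do not model.

Graph limits enter that work as a sufficient condition. We turn the question around and ask *which notion of graph limit the GNTK spectrum itself defines*. A much weaker notion might be expected. Adjacency spectra do not determine graphons, and message passing on a given signal is limited by color refinement. For example, on a constant signal the GNTK is the same for all regular graphs of the same size and degree.

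A statement about the graph alone should not depend on a chosen signal. We therefore take the largest value of each eigenvalue over all bounded signals. For the first eigenvalue, this gives the learning rate that is safe on every dataset.

### 1.1. Contributions

Our first result is that this worst-case spectrum converges if and only if the graphs are action convergent (Thm. 5.1). The theorem covers dense, sparse and intermediate graphs, and it holds even for one fixed averaged kernel.

We then identify the information carried by individual eigenvalues on dense graphs (Thm. 5.2). The second eigenvalue is a complete invariant of the graphon. The first is not, and we describe exactly which graphons it confuses.

Lastly, three constructions show that the hypotheses on depth, network size and density are needed (Sec. 6).

## 2. Related Work

**Neural tangent kernels.** The GNTK is due to Du et al. (2019), and its alignment with the graph is studied by Khalafi et al. (2023). The closest work is Krishnagopal and Ruiz (2023), whose spectral theorem runs from graphs to kernels. We know of no earlier result in the opposite direction.

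**Graph limits in deep learning.** GNN outputs are continuous in the cut distance (Levie, 2023), and Le and Jegelka (2023) use action convergence to study transferability on sparse graphs. The closest converse is that of Böker et al. (2023). They show that the outputs of message-passing networks induce the topology of tree densities, which is strictly coarser than graphon convergence. The spectrum studied here recovers the full graphon topology.

**Invariants of graph limits.** For the failure of the adjacency spectrum to identify a graphon, see Hladký et al. (2024) and Backhausz et al. (2026). The idea of identifying a limit through optimization problems comes from Borgs et al. (2012). They characterize dense convergence by ground state energies in which the sizes of all color classes are prescribed, and show that unconstrained energies are insufficient. Our proof uses energies that are nonlinear in the neighborhood. For these, we classify what the unconstrained problems determine and show that a single linear constraint recovers the rest.

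The link between convex hulls and disjoint copies has a counterpart in weak equivalence of group actions (Abért and Weiss, 2013; Tucker-Drob, 2015). Comparing a graphon with its averages through the $L^2$ norm is also an established device (Doležal et al., 2022).

## 3. Networks on Graphs and Graph Limits

We treat graphs and graphons as operators $TY(u)=\int Y\,d\kappa_u$ on a probability space, where each $\kappa_u$ is a nonnegative measure of mass at most one. There are two cases.

- A *graph* is a symmetric nonnegative matrix $T$ with row sums at most one, acting on its node set with the uniform measure. Examples are $A/|V|$ for dense graphs and $A/\Delta$ for graphs of degree at most $\Delta$, where $A$ is the adjacency matrix.
- A *graphon* is a symmetric measurable $W:[0,1]^2\to[0,1]$, with $\kappa_u(dv)=W(u,v)\,dv$. Any atomless standard probability space may replace $[0,1]$.

In both cases $T$ is a contraction on $L^1$ and on $L^\infty$. In every graph sequence, the number of nodes tends to infinity.

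### 3.1. Graph and Graphon Neural Networks

A *signal* is a measurable function $X$ with values in $I=[-1,1]$. A network with $L$ layers and $K$ taps computes

$$
X_0=X,\qquad X_l=\sigma\Big(\sum_{k=0}^{K-1}T^kX_{l-1}H_{l,k}+b_l\Big),\qquad f(X;T,\mathcal H)=X_L\,h_{\rm out}.
$$

The hidden layers have arbitrary finite widths, and the output is scalar. The symbol $\mathcal H$ denotes the architecture together with all its weights, including the biases and the readout.

Throughout, $\sigma$ is a fixed continuously differentiable function that is not a polynomial, such as tanh or the sigmoid. We use the theorem of Leshno et al. (1993): if $\rho$ is continuous and not a polynomial, the functions $\rho(\langle a,z\rangle+b)$ span a dense subspace of the continuous functions on any compact subset of $\mathbb R^d$.

### 3.2. Graph Limits

Dense graphs converge to $W$ if their homomorphism densities converge to those of $W$. Every sequence has a convergent subsequence. Two graphons are *weakly isomorphic* if they have the same homomorphism densities (Lovász, 2012).

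Graphs of bounded degree converge *locally-globally* if, for all $r$ and $k$, the sets of distributions of colored $r$-balls obtainable from $k$-colorings converge in Hausdorff distance (Hatami et al., 2014).

The *$k$-profile* $\mathcal P_k(T)$ is the weak closure of the set of joint laws of $(Y_1,\dots,Y_k,TY_1,\dots,TY_k)$ over signals $Y_1,\dots,Y_k$. A sequence is *action convergent* if each of its $k$-profiles converges in the Hausdorff distance induced by the Lévy–Prokhorov metric. We use two results of Backhausz and Szegedy (2022).

- For dense graphs, action convergence is equivalent to convergence to a graphon $W$, and the profiles then converge to those of $W$. Weakly isomorphic graphons have the same profiles.
- For graphs of bounded degree, action convergence is equivalent to local-global convergence.

A graphon is *connected* if there is no set $C$ with $0<|C|<1$ such that $W=0$ almost everywhere on $C\times C^c$. Up to null sets, every graphon splits into its set $Z$ of points of degree zero and countably many connected components $C_i$ of positive measure (Janson, 2008).

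The *type* of $C_i$ is the graphon $U_i=|C_i|\,W$ on $C_i$, equipped with the normalized measure $\mu_i$. This scaling makes $U_i$ and $W$ act identically on signals on $C_i$. The *component law* of $W$ is

$$
\tau_W=|Z|\,\delta_0+\sum_i|C_i|\,\delta_{U_i},
$$

a probability measure on weak isomorphism classes of graphons.

## 4. The Worst-Case Spectrum of the Tangent Kernel

The GNTK or WNTK at a signal $X$ is the operator

$$
\Theta(X;T,\mathcal H)=\sum_{h}\partial_hf\otimes\partial_hf
$$

on $L^2$ of the underlying probability space, where $h$ runs over the weights. Write $\lambda_1\ge\lambda_2\ge\dots\ge0$ for its eigenvalues, padded with zeros. The nonzero ones are those of the Gram matrix $\Gamma(X;T,\mathcal H)=(\langle\partial_hf,\partial_{h'}f\rangle)_{h,h'}$.

Since $T$ contracts $L^\infty$, this matrix is bounded and continuous in the weights, locally in the weights and uniformly in $X$ and $T$. We define the *worst-case spectrum* by

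$$
\Lambda_p(T;\mathcal H)=\sup_{|X|\le1}\lambda_p\big(\Theta(X;T,\mathcal H)\big),\qquad p\ge1 .
$$

To interpret $\Lambda_1$, consider the loss $\frac1{2M}\sum_{j\le M}\|f(X_j)-Y_j\|^2$. For the linearized network, its Hessian is $\frac1M\sum_j\Gamma(X_j)$. By convexity of $\lambda_1$, the supremum of its top eigenvalue over all datasets is $\Lambda_1$. Thus $2/\Lambda_1$ is the threshold step size for stability on every dataset.

We also consider averages of kernels. Enumerate the two-layer networks with $K=2$ and rational weights as $\mathcal H_1,\mathcal H_2,\dots$. Let $B_k\ge1$ bound the trace of $\Theta(X;T,\mathcal H_k)$ for all $X$ and $T$. For a nonnegative summable sequence $a\in\ell^1_+$, set

$$
\Theta_a(X;T)=\sum_k\frac{a_k}{B_k}\,\Theta(X;T,\mathcal H_k),\qquad \Lambda_p(T;a)=\sup_{|X|\le 1}\lambda_p\big(\Theta_a(X;T)\big).
$$

Up to a constant factor, $\Theta_a$ is the mean tangent kernel of a randomly drawn two-layer network.

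## 5. The GNTK Spectrum Determines the Graph Limit

Our first theorem identifies the limit theory defined by the GNTK. Its proof is in Appendix A.

**Theorem 5.1.** *There is a dense $G_\delta$ set $\mathcal R\subset\ell^1_+$ with the following property. For every $a\in\mathcal R$ and every graph sequence $(T_n)$, these statements are equivalent.*

1. *The sequence is action convergent.*
2. *$\Lambda_p(T_n;\mathcal H)$ converges for every $p$ and every network $\mathcal H$.*
3. *$\Lambda_p(T_n;\mathcal H)$ converges for every $p$ and every two-layer network with $K=2$.*
4. *$\Lambda_p(T_n;a)$ converges for every $p$.*

For dense graphs, graphon convergence is therefore necessary for the transfer of all worst-case learning speeds, as well as sufficient. Statement 4 has the form of the spectral theorem of Krishnagopal and Ruiz (2023), with one fixed kernel and all of its eigenvalues. That single list of numbers identifies the limit.

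For graphs of bounded degree, the appropriate notion is local-global convergence. It is strictly stronger than convergence of uncolored neighborhood statistics (Hatami et al., 2014), although each GNN only looks at a bounded neighborhood.

On dense graphs, a single eigenvalue suffices when the network is allowed to vary. The proof of the next theorem is in Appendix B.

**Theorem 5.2.** *Let $W$ and $W'$ be graphons.*

1. *$\Lambda_1(W;\mathcal H)=\Lambda_1(W';\mathcal H)$ for all $\mathcal H$ if and only if $\tau_W=\tau_{W'}$.*
2. *$\Lambda_2(W;\mathcal H)=\Lambda_2(W';\mathcal H)$ for all $\mathcal H$ if and only if $W$ and $W'$ are weakly isomorphic.*

*Consequently, a dense graph sequence converges if and only if $\Lambda_2$ converges for every $\mathcal H$. Its subsequential limits share one component law if and only if $\Lambda_1$ converges for every $\mathcal H$. Each statement remains true when $\mathcal H$ ranges only over two-layer networks with $K=2$.*

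In particular, two connected graphons with the same safe learning rates are weakly isomorphic. In general, learning rates miss only the way in which the mass of each type is divided among components.

By uniform continuity in the weights, "every network" in both theorems may be replaced by "every architecture, for almost every Gaussian initialization."

## 6. Examples

The examples below are exact, and we report no simulations. The propositions are proved in Appendix C.

### 6.1. The Leading Eigenvalue

Let $W_t$, for $0\le t\le1/2$, be the balanced two-block model with probability $1-t$ within blocks and $t$ between them. Then $W_{1/2}$ is the limit of Erdős–Rényi graphs, and $W_0$ is the limit of two disjoint cliques.

Both component laws are concentrated on the constant graphon $1/2$. These two families therefore have the same limiting safe learning rate for every GNN, of any depth and width. By Thm. 5.2, the first eigenvalue nevertheless distinguishes every intermediate $W_t$ from both endpoints. The second eigenvalue distinguishes the endpoints.

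### 6.2. Depth and Network Size

The experiments of Krishnagopal and Ruiz (2023) use one convolutional layer followed by a pointwise readout. On scalar signals, this architecture cannot identify a graphon.

**Proposition 6.1.** *Let $W(z,z')=(1+\langle z,z'\rangle)/2$ on the sphere $S^2$, and let $W'(s,t)=(1+st)/2$ on $[-1,1]$, both with the uniform measure. These graphons are not weakly isomorphic. Yet $\Lambda_p(W;\mathcal H)=\Lambda_p(W';\mathcal H)$ for every $p$ and every one-layer network, of any width and with any number of taps.*

Nor can a finite network replace the averaged kernel in Thm. 5.1.

**Proposition 6.2.** *For every $N$, there are two connected graphons that are not weakly isomorphic and have the same worst-case spectrum for every network with at most $N$ weights.*

### 6.3. Sparse Graphs

The sufficiency of the second eigenvalue is special to dense graphs.

**Proposition 6.3.** *For every $P$, there is a sequence of 3-regular graphs, with $T=A/3$, that does not converge locally-globally but on which $\Lambda_1,\dots,\Lambda_P$ converge for every network.*

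## 7. Conclusions

The worst-case GNTK spectrum defines the same limits as action convergence. Two layers are sufficient and necessary. On dense graphs the second eigenvalue identifies the limit, and the first identifies its component law. On sparse graphs infinitely many eigenvalues are needed.

The results are qualitative. The separating networks use biases, many features and large weights, and we give neither a rate nor an efficient method for computing $\Lambda_p$. Our continuity argument excludes ReLU. We do not know whether the usual Gaussian infinite-width kernel can replace the generic average $\Theta_a$, or whether deep networks with one feature per layer suffice.

## References

Abért, M. and Weiss, B. Bernoulli actions are weakly contained in any free action. *Ergodic Theory Dynam. Systems*, 2013.

Backhausz, Á., Kuehn, C., and van der Niet, S. B. Graphons, geometry, and dynamics: Forward and inverse perspectives. arXiv:2605.02514, 2026.

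Backhausz, Á. and Szegedy, B. Action convergence of operators and graphs. *Canad. J. Math.*, 2022.

Böker, J., Levie, R., Huang, N., Villar, S., and Morris, C. Fine-grained expressivity of graph neural networks. *NeurIPS*, 2023.

Borgs, C., Chayes, J., Lovász, L., Sós, V. T., and Vesztergombi, K. Convergent sequences of dense graphs II. Multiway cuts and statistical physics. *Ann. of Math.*, 2012.

Doležal, M., Grebík, J., Hladký, J., Rocha, I., and Rozhoň, V. Cut distance identifying graphon parameters over weak* limits. *J. Combin. Theory Ser. A*, 2022.

Du, S. S., Hou, K., Póczos, B., Salakhutdinov, R., Wang, R., and Xu, K. Graph neural tangent kernel: Fusing graph neural networks with graph kernels. *NeurIPS*, 2019.

Hatami, H., Lovász, L., and Szegedy, B. Limits of locally-globally convergent graph sequences. *Geom. Funct. Anal.*, 2014.

Hladký, J., Iľkovič, D., León, J., and Shu, X. On cospectral graphons. arXiv:2411.13229, 2024.

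Jacot, A., Gabriel, F., and Hongler, C. Neural tangent kernel: Convergence and generalization in neural networks. *NeurIPS*, 2018.

Janson, S. Connectedness in graph limits. arXiv:0802.3795, 2008.

Khalafi, S., Sihag, S., and Ribeiro, A. Neural tangent kernels motivate graph neural networks with cross-covariance graphs. arXiv:2310.10791, 2023.

Krishnagopal, S. and Ruiz, L. Graph neural tangent kernel: Convergence on large graphs. *ICML*, 2023.

Le, T. and Jegelka, S. Limits, approximation and size transferability for GNNs on sparse graphs via graphops. *NeurIPS*, 2023.

Leshno, M., Lin, V. Ya., Pinkus, A., and Schocken, S. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks*, 1993.

Levie, R. A graphon-signal analysis of graph neural networks. *NeurIPS*, 2023.

Lovász, L. *Large Networks and Graph Limits*. AMS, 2012.

Marcus, A., Spielman, D., and Srivastava, N. Interlacing families I: Bipartite Ramanujan graphs of all degrees. *Ann. of Math.*, 2015.

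Tucker-Drob, R. Weak equivalence and non-classifiability of measure preserving actions. *Ergodic Theory Dynam. Systems*, 2015.

## A. Proof of the Convergence Criterion

We first show that profiles control Gram matrices.

**Lemma A.1.** *For every $\mathcal H$ and $\eta>0$, there are $k$ and $\delta>0$ with the following property. If $\mathcal P_k(T)$ and $\mathcal P_k(T')$ are within distance $\delta$, then the sets $\{\Gamma(X;T,\mathcal H)\}_X$ and $\{\Gamma(X;T',\mathcal H)\}_X$ are within Hausdorff distance $\eta$.*

*Proof.* By the chain rule, the features and all their weight derivatives are computed by a finite recursion

$$
Y_1=X,\qquad Y_j=F_j(Y_1,TY_1,\dots,Y_{j-1},TY_{j-1}),\quad 2\le j\le k,
$$

with continuous $F_j$ depending only on $\mathcal H$. These quantities are bounded independently of $T$ and $X$. After rescaling and clipping, we may assume that $F_j$ maps $I^{2j-2}$ to $I$ and that each $\partial_hf$ is a fixed multiple of some $Y_j$.

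Given $X$, choose signals $Y'_1,\dots,Y'_k$ such that the law of $(Y',T'Y')$ is within $2\delta$ of the law of $(Y,TY)$. The continuous function $|y_j-F_j|$ has integral zero under the latter law. Hence $Y'$ satisfies the recursion for $T'$ up to $L^1$ errors that vanish with $\delta$.

Let $Y''$ solve that recursion exactly, starting from $Y''_1=Y'_1$. Each $F_j$ is uniformly continuous and $T'$ contracts $L^1$. By induction, $\|Y''_j-Y'_j\|_1\to0$ as $\delta\to0$, at a rate depending only on $\mathcal H$. Therefore $\langle Y''_i,Y''_j\rangle-\langle Y_i,Y_j\rangle\to0$ uniformly. Exchanging $T$ and $T'$ completes the proof. ∎

For the converse, let $\mathcal M$ be the space of nonnegative measures of mass at most one on $I$, with the weak topology. The space $\mathcal X=I\times\mathcal M$ is compact and metrizable.

Under a signal $X$, the *state* of a node $u$ is $(X(u),X_*\kappa_u)\in\mathcal X$. It records the value at $u$ and the distribution of values around $u$. Let $\nu_X$ be the law of the state of a random node, and let $S(T)$ be the weak closure of $\{\nu_X\}_X$.

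**Lemma A.2.** *Let $v:\mathcal X\to\mathbb R^q$ be continuous and let $\eta>0$. There are a two-layer network $\mathcal H$ with $K=2$ and a constant $c>0$ such that, for all $T$ and $p$,*

$$
\Big|c\,\Lambda_p(T;\mathcal H)-\sup_X\lambda_p\Big(\int vv^\top d\nu_X\Big)\Big|\le\eta .
$$

*Proof.* **Reduction to small signals.** Fix $0<\delta<1/2$. Let $r(x)$ be $x/\delta$ clipped to $I$. Let $\chi:I\to[0,1]$ be continuous, equal to one on $[-\delta,\delta]$ and zero outside $[-2\delta,2\delta]$. Put $\bar m=\int y\,dm(y)$ and

$$
w(x,m)=\chi(x)\,\chi(\bar m)\,v(r(x),r_*m).
$$

For every signal,

$$
\int ww^\top d\nu_X\preceq\int vv^\top d\nu_{r(X)},
$$

with equality if $|X|\le\delta$. Since $r(\delta X)=X$, replacing $v$ by $w$ leaves the supremum in the lemma unchanged. Moreover, $|xw|$ and $|\bar mw|$ are at most $2\delta\|v\|_\infty$.

**Approximation.** The functions $\sigma(\alpha x+\beta)$ span a dense subspace of $C(I)$. Together with the functions $\int\sigma(\alpha y+\beta)\,dm(y)$, they therefore separate the points of $\mathcal X$. By Stone–Weierstrass, $w$ is a uniform limit of polynomials in finitely many of them.

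Applying the theorem of Leshno et al. to $\sigma'$, we obtain

$$
\tilde w_j=\sum_s\gamma_{js}\,\sigma'(u_s),\qquad\|\tilde w-w\|_\infty\le\delta,
$$

where the sum is finite and each $u_s$ is an affine combination of the separating functions. At the state of a node, those functions equal $\sigma(\alpha X+\beta)$ and $T\sigma(\alpha X+\beta)$. Thus the $u_s$ are the second-layer preactivations of a network.

**Amplification.** Choose $\beta_0$ with $\sigma'(\beta_0)\ne0$, and let $0<\varepsilon\le1$. Add $q$ first-layer neurons with zero incoming weights and bias $\beta_0$. Connect the $j$th of them to second-layer neuron $s$ with weight $\gamma_{js}/(\varepsilon^2\sigma'(\beta_0))$ on the tap $T^0$ and weight zero on the tap $T^1$. The new neurons are constant, so we can adjust the second-layer biases to keep every $u_s$ unchanged. Set all readout weights to $\varepsilon$.

The derivatives of $f$ with respect to the bias and the two incoming weights of the $j$th new neuron are

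$$
\varepsilon^{-1}\tilde w_j,\qquad\varepsilon^{-1}X\tilde w_j,\qquad\varepsilon^{-1}(TX)\tilde w_j,
$$

with $\tilde w_j$ evaluated at the state of each node. Every other derivative is bounded independently of $\varepsilon$, $T$ and $X$. Hence

$$
\Big\|\varepsilon^2\Theta-\sum_jw_j\otimes w_j\Big\|\le C_v\,\delta+C_{v,\delta}\,\varepsilon^2 .
$$

The operator $\sum_jw_j\otimes w_j$ has the same nonzero eigenvalues as $\int ww^\top d\nu_X$. Choose $\delta$ small, then $\varepsilon$ small, and apply Weyl's inequality with $c=\varepsilon^2$. ∎

For a list $g=(g_1,\dots,g_p)$ of continuous functions on $\mathcal X$, define

$$
M_g(T)=\max_{\nu\in S(T)}\ \min_{j\le p}\int g_j\,d\nu .
$$

Adding a constant to every $g_j$ adds it to $M_g$, so positive lists determine all of these quantities. The next lemma reads $M_g$ from the spectrum. Its parameter $N$ makes the reading robust to positive perturbations of rank $N$.

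**Lemma A.3.** *Let $g_1,\dots,g_p$ be positive, let $N\ge0$ be an integer, and let $\eta>0$. There are a two-layer network $\mathcal H$ with $K=2$, a constant $c>0$, an index $q>N$ and an integer $n_0$ such that*

$$
M_g(T)-\eta\le c\,\Lambda_q(T;\mathcal H)\le c\,\Lambda_{q-N}(T;\mathcal H)\le M_g(T)+\eta
$$

*for all graphons and all graphs with at least $n_0$ nodes. If $N=0$, one may take $q=p$.*

*Proof.* Take an integer $R>N$, with $R=1$ if $N=0$, and put $q=pR$. Choose a continuous surjection

$$
x\mapsto\big(\pi(x),(s_{jl}(x))_{j\le p,\,l\le R}\big)
$$

from $I$ onto $I^{1+q}$. Taking least preimages gives a Borel right inverse. Define

$$
v_{jl}(x,m)=s_{jl}(x)\sqrt{g_j(\pi(x),\pi_*m)},\qquad B(X)=\int vv^\top d\nu_X .
$$

The $j$th diagonal $R\times R$ block $B_j$ of $B(X)$ has trace at most $R\int g_j\,d\nu_{\pi(X)}$. By Cauchy interlacing,

$$
\lambda_{q-N}(B(X))\le\lambda_{R-N}(B_j)\le\frac R{R-N}\int g_j\,d\nu_{\pi(X)} .
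$$

This holds for every $j$, so $\sup_X\lambda_{q-N}(B(X))\le\frac R{R-N}M_g(T)$. If $N>0$, choose $R$ so large that the excess over $M_g(T)$ is at most $\eta/2$ for all $T$.

Conversely, fix a signal $Y$. The right inverse lets us prescribe $\pi(X)=Y$ together with arbitrary measurable signs $s_{jl}(X)\in\{\pm1\}$. The diagonal entries of $B(X)$ are then the numbers $\int g_j\,d\nu_Y$.

On a graph with $n$ nodes, independent uniform signs give an off-diagonal part with expected squared Frobenius norm at most $q^2\max_j\|g_j\|_\infty^2/n$. On $[0,1]$, distinct Rademacher functions of large index make that part arbitrarily small, because their pairwise products tend weakly to zero. Thus $\sup_X\lambda_q(B(X))\ge M_g(T)-\eta/2$ for graphons and for sufficiently large graphs. Now apply Lemma A.2 with error $\eta/2$. ∎

**Proof of Thm. 5.1.** Lemma A.1 and Weyl's inequality give $1\Rightarrow2$, and $2\Rightarrow3$ is immediate. The proof of Lemma A.1 also applies to finitely many networks run on the same signal, with their derivatives rescaled and collected in one Gram matrix. Since $\Theta_a$ is a uniform limit of its finite partial sums, $1\Rightarrow4$ for every $a\in\ell^1_+$.

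Next we show that statement 1 follows from

$$
M_g(T_n)\text{ converges for every finite list }g. \tag{A.1}
$$

The sets $S(T_n)$ are compact subsets of a compact metric space, so they have subsequential Hausdorff limits. By (A.1), all such limits $S$ give the same values $M_g(S)=\max_{\nu\in S}\min_j\int g_j\,d\nu$.

These values determine $S$. Indeed, $\nu\in S$ if and only if $M_g(S)\ge0$ for every list with $\int g_j\,d\nu=0$ for all $j$. One direction is clear. If $\nu\notin S$, there are finitely many continuous $h_j$ with $\int h_j\,d\nu=0$ and $\max_j|\int h_j\,d\nu'|\ge1$ for all $\nu'\in S$. The list $g=(\pm h_j)_j$ then has $M_g(S)\le-1$.

Hence $S(T_n)$ converges. If $\phi:I\to I^k$ is a continuous surjection, then $\mathcal P_k(T)$ is the image of $S(T)$ under pushforward by the continuous map $(x,m)\mapsto(\phi(x),\int\phi\,dm)$. So every profile converges, which is statement 1. Lemma A.3 with $N=0$ shows that statement 3 implies (A.1).

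It remains to construct $\mathcal R$. For a positive list $g$ and $\eta>0$, let $O_{g,\eta}$ be the set of $a\in\ell^1_+$ for which some $q$, $c>0$ and $n_0$ satisfy

$$
\sup_T\big|c\,\Lambda_q(T;a)-M_g(T)\big|<\eta,
$$

where $T$ ranges over graphs with at least $n_0$ nodes. This set is open, because $\Lambda_q(T;a)$ is 1-Lipschitz in $a$.

To see that it is dense, let $a$ have finite support. Then $\Theta_a(X;T)$ has rank at most some $N$, for all $X$ and $T$. Apply Lemma A.3 with this $N$ and error $\eta/3$. By uniform continuity in the weights, we may make the resulting network $\mathcal H$ rational while keeping the error below $\eta/2$. For every $t>0$, Weyl's inequalities give

$$
t\,\lambda_q(\Theta(\mathcal H))\le\lambda_q\big(\Theta_a+t\,\Theta(\mathcal H)\big)\le t\,\lambda_{q-N}(\Theta(\mathcal H)).
$$

So the coefficient sequence of $\Theta_a+t\Theta(\mathcal H)$ lies in $O_{g,\eta}$, with constant $c/t$. It tends to $a$ as $t\to0$.

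Let $\mathcal R$ be the intersection of the sets $O_{g,\eta}$ over rational $\eta>0$ and a countable dense family of positive lists of each length. By Baire's theorem, it is a dense $G_\delta$ set. For $a\in\mathcal R$, statement 4 implies that $M_g(T_n)$ converges for all lists in the family. Since $M_g$ is 1-Lipschitz in $g$, this gives (A.1). ∎

## B. Proof of the Characterization of the First Two Eigenvalues

We choose a signal that names every nonisolated point of $W$, and study the ways in which $W'$ can imitate it.

Let $X^\circ$ equal zero on $Z$ and map each $C_i$ by a Borel injection into $J_i=[4^{-i},2\cdot4^{-i}]$. Identify the points of $C_i$ with their images. Discarding null sets, we may assume that every $x\in C_i$ has a nonzero neighborhood measure $\kappa_x(dy)=U_i(x,y)\,\mu_i(dy)$. Put $\kappa_0=0$.

The law $\nu^\circ=\nu_{X^\circ}$ is concentrated on the Borel set

$$
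\mathcal G=\Big\{(x,\kappa_x):x\in\{0\}\cup\bigcup_iC_i\Big\}.
$$

Writing $\nu_i$ for the law of $(x,\kappa_x)$ with $x\sim\mu_i$, we have

$$
\nu^\circ=|Z|\,\delta_{(0,0)}+\sum_i|C_i|\,\nu_i .
$$

Primes denote the corresponding objects for $W'$.

**Lemma B.1.** *Suppose that $\nu\in S(W')$ is concentrated on $\mathcal G$. Then there is a map $j\mapsto i(j)$ from the components of $W'$ to those of $W$ such that*

$$
\nu=|Z'|\,\delta_{(0,0)}+\sum_j|C'_j|\,\nu_{i(j)} .
$$

*Moreover, $\|U_{i(j)}\|_2\le\|U'_j\|_2$, with equality only if the two types are weakly isomorphic. If $\nu=\nu^\circ$, then also $\|W\|_2\le\|W'\|_2$, with equality only if $W$ and $W'$ are weakly isomorphic.*

*Proof.* **A randomized signal realizes $\nu$.** Take signals $X_n$ on $W'$ with $\nu_{X_n}\to\nu$. Along a subsequence, the laws of $(u,X_n(u))$, with $u$ uniform, converge to the law of a pair $(u,x)$. The first marginal is fixed, so the convergence extends to test functions $\psi(u)\varphi(x)$ with $\psi$ bounded measurable and $\varphi$ continuous.

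Let $(v,y)$ be an independent copy of $(u,x)$. Taking $\psi=W'(u,\cdot)$ shows that the neighborhood measure of each $u$ under $X_n$ converges to

$$
m_u(E)=\mathbb E_{v,y}\big[W'(u,v)\,\mathbf 1_{y\in E}\big].
$$

Testing against products of continuous functions on $I$ and on $\mathcal M$, and using dominated convergence, shows that $\nu$ is the law of $(x,m_u)$. The hypothesis therefore says that

$$
m_u=\kappa_x\quad\text{almost surely.} \tag{B.1}
$$

In particular, almost surely $x=0$ if and only if $u\in Z'$.

**Components are sent to components.** For almost every $u\notin Z'$, the nonzero measure $m_u$ is carried by a single interval $J_{i(u)}$, and $x\in J_{i(u)}$ almost surely. The definition of $m_u$ then gives $W'(u,v)=0$ for almost all pairs with $i(u)\ne i(v)$. By connectedness, $i(u)$ equals a constant $i=i(j)$ on $C'_j$.

**The measure is preserved.** Condition on $u,v\in C'_j$, and let $\alpha$ be the conditional law of $x$. By (B.1),

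$$
\mathbb E\big[U'_j(u,v)\,\mathbf 1_{x\in dx,\;y\in dy}\big]=\alpha(dx)\,U_i(x,y)\,\mu_i(dy). \tag{B.2}
$$

The left side is a symmetric measure. Its first marginal is equivalent to $\alpha$, because degrees are positive. Its second marginal is absolutely continuous with respect to $\mu_i$. Hence $\alpha=\rho\mu_i$ for some density $\rho$.

Symmetry now gives $(\rho(x)-\rho(y))\,U_i(x,y)=0$ almost everywhere. Since $U_i$ is connected, $\rho$ is constant, so $\alpha=\mu_i$. This proves the formula for $\nu$.

**Norms.** Equation (B.2) now reads $\mathbb E[U'_j(u,v)\mid x,y]=U_i(x,y)$. Conditional expectation contracts the $L^2$ norm. Equality of the norms forces $U'_j(u,v)=U_i(x,y)$ almost surely, and then all homomorphism densities of the two types agree.

If $\nu=\nu^\circ$, the unconditioned law of $x$ is that of $X^\circ$. Then (B.1) gives $\mathbb E[W'(u,v)\mid x,y]=W(x,y)$, where $W(x,y)=0$ if $x$ or $y$ is zero. The same argument applies. ∎

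**Proof of Thm. 5.2, part 1.** A signal can be chosen separately on each component and on $Z$, and its Gram matrix is the mass-weighted sum of the resulting Gram matrices. Therefore

$$
\Lambda_1(W;\mathcal H)=\max_{|e|=1}\int\sup_X\,e^\top\Gamma(X;U,\mathcal H)\,e\;d\tau_W(U).
$$

The integrand is invariant under weak isomorphism, by Lemma A.1. So $\tau_W$ determines $\Lambda_1$ for every network.

Conversely, suppose that $\Lambda_1$ agrees on $W$ and $W'$ for all two-layer networks with $K=2$. By Lemma A.3, every continuous function on $\mathcal X$ has the same maximal integral over $S(W)$ and over $S(W')$. By Hahn–Banach, these sets have the same closed convex hull. Since $S(W')$ is compact, $\nu^\circ$ is the mean of a random element $\nu$ of $S(W')$.

As $\nu^\circ(\mathcal G)=1$, almost surely $\nu(\mathcal G)=1$, so Lemma B.1 applies to $\nu$. Comparing masses at $(0,0)$ gives $|Z|=|Z'|$. Write $t_i(\nu)=\nu(J_i\times\mathcal M)$, so that $\mathbb E\,t_i(\nu)=|C_i|$. By the lemma, almost surely

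$$
\sum_it_i(\nu)\,\|U_i\|_2=\sum_j|C'_j|\,\|U_{i(j)}\|_2\le\sum_j|C'_j|\,\|U'_j\|_2 . \tag{B.3}
$$

Taking expectations gives $\int\|U\|_2\,d\tau_W\le\int\|U\|_2\,d\tau_{W'}$. Exchanging $W$ and $W'$ gives the reverse inequality, so (B.3) is almost surely an equality.

It follows that each $U'_j$ is weakly isomorphic to $U_{i(j)}$. Hence $\tau_{W'}=|Z|\delta_0+\sum_it_i(\nu)\,\delta_{U_i}$ almost surely. Taking expectations yields $\tau_{W'}=\tau_W$. ∎

**Proof of Thm. 5.2, part 2.** Weakly isomorphic graphons have the same $\Lambda_2$, by Lemma A.1.

Conversely, suppose that $\Lambda_2$ agrees for all two-layer networks with $K=2$. By Lemma A.3, $M_{(g_1,g_2)}(W)=M_{(g_1,g_2)}(W')$ for every pair of continuous functions. The case $g_1=g_2$ gives the conclusions of part 1, including $|Z|=|Z'|$.

For continuous $g$ and $h$, compactness gives

$$
\lim_{s\to\infty}M_{(g+sh,\,g-sh)}(W)=\max\Big\{\int g\,d\nu:\ \nu\in S(W),\ \int h\,d\nu=0\Big\},
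$$

with value $-\infty$ if the set is empty. Thus, for every $h$, the slices of $S(W)$ and $S(W')$ by the equation $\int h\,d\nu=0$ have the same closed convex hull. Writing $\nu^\circ$ as a mean as in part 1, we obtain the following.

> (∗) If $\int h\,d\nu^\circ=0$, then some $\nu\in S(W')$ is concentrated on $\mathcal G$ and satisfies $\int h\,d\nu=0$.

We now show that one such equation can fix any finite number of component masses. Consider $C_1,\dots,C_k$. A component $C'_j$ assigned to $C_i$ in Lemma B.1 satisfies

$$
|C'_j|\ge\|U'_j\|_2\ge\|U_i\|_2>0,
$$

because $U'_j=|C'_j|\,W'\le|C'_j|$. Only finitely many components of $W'$ are this large. Hence the vector $(t_i(\nu)-|C_i|)_{i\le k}$ takes only finitely many values as $\nu$ ranges over the elements of $S(W')$ concentrated on $\mathcal G$.

Choose $b\in\mathbb R^k$ orthogonal to none of the nonzero values. Let $h_0\in C(I)$ equal $b_i$ on $J_i$ for $i\le k$, and vanish at zero and on all the other $J_i$. Apply (∗) to

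$$
h(x,m)=h_0(x)-\sum_{i\le k}b_i|C_i| .
$$

The resulting $\nu$ satisfies $\sum_{i\le k}b_i(t_i(\nu)-|C_i|)=0$, so $t_i(\nu)=|C_i|$ for every $i\le k$. By Lemma B.1 and $|Z|=|Z'|$, its total variation distance from $\nu^\circ$ is at most $\sum_{i>k}|C_i|$.

Let $k$ increase to the number of components of $W$, which may be infinite. Since $S(W')$ is closed, $\nu^\circ\in S(W')$. Lemma B.1 gives $\|W\|_2\le\|W'\|_2$. By symmetry the norms are equal, and the same lemma shows that $W$ and $W'$ are weakly isomorphic.

Finally, consider a dense graph sequence. Every subsequence has a further subsequence converging to some graphon $W$, along which each $\Lambda_p$ converges to $\Lambda_p(W;\mathcal H)$ by Lemma A.1. So $\Lambda_p$ converges exactly when it takes the same value at all subsequential limits. The statements about sequences follow from parts 1 and 2. ∎

## C. Proofs for the Examples

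**Proof of Props. 6.1 and 6.2.** Let $1\le k\le d$, and let $\Pi$ be the projection of $\mathbb R^{d+1}$ onto its first $k$ coordinates. On $S^d\times[0,1]$, with points $(z,\xi)$ and the uniform measure, consider the connected graphons

$$
W=\tfrac12\big(1+\langle z,z'\rangle\big),\qquad W'=\tfrac12\big(1+\langle\Pi z,\Pi z'\rangle\big).
$$

Their operators $T$ and $T'$ have ranks $d+2$ and $k+1$. Cycle densities determine the nonzero spectrum, so the graphons are not weakly isomorphic.

Let $\mathcal V$ be the space of bounded functions $Y$ with $\mathbb E[(z-\Pi z)Y]=0$. The operators $T$ and $T'$ agree on $\mathcal V$. They map it into the affine functions of $\Pi z$, which belong to $\mathcal V$.

Suppose that computing a network and its weight derivatives applies powers of the operator to at most $k$ functions $Y_1,\dots,Y_k$. If all of these lie in $\mathcal V$ for one of the two graphons, then by induction over the layers the computation on the other graphon is identical. We show that this can always be arranged without changing the Gram matrix.

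Start with a signal $X$ on $W$. The vectors $\mathbb E[zY_r]$ span a space of dimension at most $k$, so some orthogonal map $O$ of the sphere puts every $Y_r\circ O$ in $\mathcal V$. This map preserves $W$ and the measure. Hence these are the functions produced by the signal $X\circ O$, which has the same Gram matrix as $X$.

Now start with a signal $X$ on $W'$. Define

$$
\phi(z,\xi)=\begin{cases}(z,\,2\xi),&\xi<1/2,\\ (2\Pi z-z,\;2\xi-1),&\xi\ge1/2.\end{cases}
$$

This map preserves $W'$ and the measure, and $Y\circ\phi\in\mathcal V$ for every bounded $Y$. So $X\circ\phi$ has the required property. The two graphons therefore have the same set of Gram matrices.

In a one-layer network, powers of the operator are applied only to $X$, so we may take $k=1$ and $d=2$. A coordinate of a uniform point on $S^2$ is uniform on $[-1,1]$, which gives Prop. 6.1.

In a network with at most $N$ weights, powers of the operator are applied only to the input, the hidden features and their weight derivatives. There are at most $(N+1)^2$ of these. Taking $k=d=(N+1)^2$ gives Prop. 6.2. ∎

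**Proof of Prop. 6.3.** Marcus et al. (2015) construct 3-regular graphs $E_0,E_1,\dots$, each a two-fold cover of the preceding one, whose second largest adjacency eigenvalues are at most $2\sqrt2$. Let $G_n^D$ be the disjoint union of $D$ copies of each of $E_0,\dots,E_{n-1}$. For fixed $i\ge1$, the fraction of nodes in one copy of $E_{n-i}$ tends to $2^{-i}/D$.

Fix a network, and let $\mathcal F_n$ be its set of Gram matrices on $E_n$. Lifting a signal to a cover preserves its Gram matrix, so the sets $\mathcal F_n$ increase. Let $\mathcal F$ be the convex hull of their union, which is bounded. We claim that

$$
\Lambda_p(G_n^D;\mathcal H)\longrightarrow\sup_{\Gamma\in\mathcal F}\lambda_p(\Gamma)\qquad\text{whenever }D\ge\tfrac12p(p+1)+1. \tag{C.1}
$$

Every Gram matrix on $G_n^D$ belongs to $\mathcal F$, which gives the upper bound.

For the lower bound, take $\Gamma\in\mathcal F$ with $\lambda_p(\Gamma)>0$, and compress all matrices to the span of its top $p$ eigenvectors. The compressed matrices lie in a space of dimension $p(p+1)/2$. By Carathéodory's theorem, there are $\Gamma_1,\dots,\Gamma_D$ in some $\mathcal F_{n_0}$ and convex weights $t_1,\dots,t_D$ such that $\sum_lt_l\Gamma_l$ has the same compression as $\Gamma$. By the min-max principle,

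$$
\lambda_p\Big(\sum_lt_l\Gamma_l\Big)\ge\lambda_p(\Gamma).
$$

Regard the $t_l$ as the capacities of $D$ bins. For $i=1,2,\dots$ in turn, place $D$ pieces of size $2^{-i}/D$. When such a piece is to be placed, the total free capacity is at least $2^{-i}$, so some bin has room for it. After $r$ rounds the total free capacity is $2^{-r}$.

For $n\ge n_0+r$, identify the pieces of round $i\le r$ with the copies of $E_{n-i}$. Give each copy in bin $l$ a signal with Gram matrix $\Gamma_l$, and use the zero signal elsewhere. The resulting Gram matrix is $\sum_lt_l\Gamma_l+O(2^{-r})+o(1)$. Letting $n\to\infty$ and then $r\to\infty$ proves (C.1).

Now take $D=P(P+1)/2+1$, and interleave the sequences $G_n^D$ and $G_n^{4D}$. By (C.1), $\Lambda_1,\dots,\Lambda_P$ converge for every network.

The graph $G_n^{4D}$ has a coloring with $4D$ equal classes and no edges between classes. In $G_n^D$, one copy of $E_{n-1}$ contains at least a fraction $1/(2D)$ of the nodes. In any coloring of $G_n^D$ whose classes have relative size $1/(4D)+o(1)$, each class occupies at most a fraction $1/2+o(1)$ of this copy. By the spectral gap, every subset $Q$ of the copy has at least

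$$
(3-2\sqrt2)\,|Q|\,\big(1-|Q|/|V(E_{n-1})|\big)
$$

boundary edges. Summing over the classes, the fraction of edges of $G_n^D$ that join different classes is bounded away from zero.

The class sizes and this fraction are both determined by the distribution of colored 1-balls. The interleaved sequence therefore does not converge locally-globally. ∎
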